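# End-Time Control of the Planar Heat Equation with Box Constraints Is as Hard to Parallelize as Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the heat equation on the unit square with a distributed control $0\le u\le 1$ and an objective that observes the state at the end time, with or without a tracking term. Let the target be given on an $N\times N$ grid and let the regularization parameter be $\alpha=1/N$. We prove that computing the optimal value to accuracy $1/N$ is equivalent, under parallel reductions of polynomial size, to general linear programming at inverse polynomial accuracy. The linear program is encoded in the target alone. Hence, unless EXP = PSPACE, no method solves the problem in time polylogarithmic in $N$ on polynomially many processors, although this is possible for the state equation and for each Newton step. We also prove unconditional lower bounds for preconditioners. For a control domain of stripes depending on $\alpha$, a preconditioner made of $M$ parabolic solves or parareal sweeps, with coefficients constant along the stripes, has condition number at least of order $\alpha^{-2/5}/(M\log(1/\alpha))^2$. All lower bounds are worst-case statements for $\alpha\to0$.

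## 1 Introduction

We study the parallel complexity of the optimal control problem

$$\min_{0\le u\le 1}\ J(u):=\frac12\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac\omega2\|y\|^2_{L^2(\Omega_T)}+\frac\alpha2\|u\|^2_{L^2(\Omega_T)}, \tag{1}$$

where the state $y$ solves

$$y_t-\Delta y=u\ \text{ on }\Omega_T:=(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=0. \tag{2}$$

Throughout, $\Omega=(0,1)^2$, $T=1$ and $\omega,\alpha\in[0,1]$. The optimal value is denoted by $J^*$. For $\omega=\alpha=0$, the problem is to project $y_T$ onto the reachable set.

For fixed $\alpha>0$ the projected gradient method converges linearly. Each step needs a forward and a backward solve, and these can be parallelized in time, for example by the parareal method [15]. The difficulty is to remain efficient as $\alpha\to0$.

Without control constraints, robust preconditioners and time-parallel methods are available in many situations, see [3, 9, 16, 18]. With control constraints, the known bounds depend on $\alpha$. Building on [19], Ulbrich [21] preconditions the semismooth Newton systems by a forward and a backward solve and approximates both by parareal iterations. For (1) with $\omega=1$ he proves the condition number bound $O(\alpha^{-1/2})$ for every inactive set or control domain. His experiments show an even weaker dependence on $\alpha$. Recent bounds for elliptic problems also depend on the control cost [13].

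This raises two questions. Can a better preconditioner of the same kind remove the dependence on $\alpha$? Can the whole constrained problem be solved in parallel about as fast as the state equation, with only a polylogarithmic dependence on $1/\alpha$?

We obtain the following answers.

- For certain control domains depending on $\alpha$, two large classes of preconditioners have condition numbers that grow like a power of $1/\alpha$ (Theorem 1). These are products of few sweeps that respect the geometry of the domain, and operators of low hierarchical rank.
- With $\alpha$ and the accuracy equal to $1/N$, problem (1) is equivalent to general linear programming at inverse polynomial accuracy (Theorems 2 and 3).
- Unless EXP = PSPACE, this problem has no solver with polylogarithmic parallel time and polynomially many processors (Corollary 1).

The second statement is the main result. Problem (1) has constant coefficients, constant bounds, full control, full observation and no state constraints, and the heat equation is strongly smoothing. The only place for a linear program is the single function $y_T$. The result concerns the continuous problem and is therefore not caused by a particular discretization.

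The construction uses a target far from the reachable set. Its leading part acts as a price for changing the control, and this price solves the adjoint heat equation. We give the price zeros of order six at prescribed points of $\Omega_T$. Near these points the control can be varied almost for free, and these variations become the variables of the linear program. Shortly before the end time the control can add heat almost for free, but cannot remove any. This turns the end-time term into a family of inequalities.

Exact linear programming is P-complete [6], also for nonnegative data [20], and some very structured linear programs are as hard as general ones [5]. Growing iteration counts of a specific active set method are studied in [17]. We are not aware of an earlier lower bound for (1) that applies to all algorithms.

Section 2 contains the bounds for preconditioners. In section 3 we define the computational problems and lay out linear programs on a grid. Section 4 contains the main reduction and its consequences, and section 5 some conclusions. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$.

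## 2 Lower bounds for preconditioners

Let $\omega=1$, $\alpha>0$, and let $\mathcal I\subset\Omega_T$ be an inactive set or a control region. As shown in [21], the linear optimality system reduces to an equation with the operator $K:\hat Z\to\hat Z^*$ defined by

$$\|z\|_K^2=\|z_t+\Delta z\|^2_{L^2(\Omega_T)}+\|z(T)\|^2_{L^2(\Omega)}+\alpha^{-1}\|z\|^2_{L^2(\mathcal I)}.$$

Here $\hat Z$ consists of all $z\in L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})$ with $z_t+\Delta z\in L^2(\Omega_T)$.

Let $B:\hat Z^*\to\hat Z$ be a symmetric preconditioner, scaled such that $K^{-1}\le B\le\kappa K^{-1}$. With $\Gamma z=z(T)$, define the end-time blocks $Q=\Gamma K^{-1}\Gamma^*$ and $B_T=\Gamma B\Gamma^*$ on $L^2(\Omega)$. Then

$$Q\le B_T\le\kappa Q,\qquad (Qg,g)=\sup_{0\ne z\in\hat Z}\frac{|(g,z(T))|^2}{\|z\|_K^2}. \tag{3}$$

### 2.1 A control domain with long-range coupling

For a large integer $n$ we set

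$$\alpha=n^{-5},\qquad \mathcal I=(0,T)\times\{x\in\Omega:\operatorname{dist}(x_1,n^{-1}\mathbb Z)<n^{-2}\}. \tag{4}$$

The function $\sin(n\pi x_1)$ is almost invisible from $\mathcal I$, as in the classical obstruction to observation at rational points [7]. The next lemma shows that its amplitude can nevertheless be moved cheaply between neighboring cells.

Let $\eta\ge0$ be an even mollifier supported in $(-1,1)$ and let $\eta_n=n\eta(n\,\cdot)$. Define

$$\phi=(1_{(0,1)}\sin\pi\cdot)*\eta_n,\qquad g_j(x_1)=(-1)^j\phi(nx_1-j),\quad 1\le j\le n-2,$$

and $E_n=\operatorname{span}\{\sin k\pi x_2:1\le k\le n\}$.

**Lemma 1.** *Let* (4) *hold, let $v\in E_n$ with $\|v\|=1$, and let $g=\sum_ja_jg_j(x_1)v(x_2)$ with $a_j\in\mathbb C$. Set $s_j=a_1+\dots+a_j$. Then*

$$(Qg,g)\ge c\,n^{-2}|s_{n-2}|^2. \tag{5}$$

*If $s_{n-2}=0$, then*

$$(Qg,g)\le Cn^{-3}\sum_j|s_j|^2. \tag{6}$$

*Proof.* Let $z(t)=e^{(T-t)\Delta}(\sin(n\pi x_1)v)$. The stripes have total width $2/n$, and $|\sin n\pi x_1|\le\pi/n$ on them. Hence

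$$\|z\|^2_{L^2(\mathcal I)}\le\frac2n\cdot\frac{\pi^2}{n^2}\cdot\frac1{2\pi^2n^2}=\alpha,$$

and $\|z\|_K^2\le3/2$. Moreover,

$$(g_jv,z(T))=\frac1{2n}\int\eta_n(x)\cos\pi x\,dx\ge\frac1{4n},$$

and this number does not depend on $j$. Now (5) follows from (3).

For (6), choose a function $\psi$ of Gevrey order $3/2$ on $[-1,0]$ that vanishes near $-1$ and equals $\pi e^{-\pi^2t}$ near $0$. As in [14], the series

$$w(t,x)=\sum_{k\ge0}\psi^{(k)}(t)\frac{x^{2k+1}}{(2k+1)!}$$

is a smooth solution of $w_t=w_{xx}$ with $w(-1,\cdot)=0$, $w(t,0)=0$ and $w(0,x)=\sin\pi x$.

Let $Y(t,x)=w(t,1-|x|)$ for $|x|\le1$ and $Y=0$ otherwise. Then $Y_t-Y_{xx}$ is a combination of Dirac measures at $-1,0,1$ with bounded coefficients. Thus $Y_n=Y*\eta_n$ has a source that is supported within $1/n$ of these points and has squared $L^2$-norm at most $Cn$. Furthermore,

$$g_j-g_{j+1}=(-1)^jY_n(0,nx_1-j-1).$$

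Define

$$y(t,x)=\sum_{j=1}^{n-3}(-1)^js_j\,Y_n\big(n^2(t-T),nx_1-j-1\big)\,\big(e^{(t-T)\partial_2^2}v\big)(x_2)$$

for $t\ge T-n^{-2}$, and $y=0$ before. The last factor has norm at most $e^{\pi^2}$. Summation by parts gives $y(T)=g$. The source $u=y_t-\Delta y$ vanishes outside $\mathcal I$, and the bounded overlap of the summands yields

$$\|y\|^2+\alpha\|u\|^2\le C(n^{-3}+\alpha n^2)\sum_j|s_j|^2.$$

For all $z\in\hat Z$,

$$|(g,z(T))|=|(y,z_t+\Delta z)+(u,z)|\le(\|y\|^2+\alpha\|u\|^2)^{1/2}\|z\|_K.$$

This proves (6). □

### 2.2 Estimates of the condition number

Fix $a\ge1$. Let $X$ be a bounded operator between spaces $L^2(\mathcal T\times\Omega)$, where the measure spaces $\mathcal T$ may consist of time intervals and time nodes. We call $X$ a *sweep* if it maps functions of the form $w(t,x_1)\sin n\pi x_2$ to functions of the same form and if, on these functions,

$$\|e^{\pm nx_1}Xe^{\mp nx_1}\|\le n^a.$$

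Forward and backward solves with $L=-\Delta+V$ are sweeps for every bounded shift $V=V(t,x_1)\ge0$. This includes the shift $\alpha^{-1/2}1_{\mathcal I}$ of [21]. Indeed, on the above functions,

$$(e^{\pm nx_1}Le^{\mp nx_1}y,y)=\|\partial_1y\|^2+(\pi^2-1)n^2\|y\|^2+(Vy,y)\ge0.$$

Hence the energy estimate holds in the weighted norms, and backward Euler and Crank–Nicolson steps are contractions in them. Multiplications by functions of $(t,x_1)$ and operators that act only in time are sweeps if their norms are at most $n^a$. After increasing $a$, so are block matrices of polynomially many sweeps. In particular, a parareal iteration with polynomially many time slabs is a product of a bounded number of sweeps.

Our second class needs no symmetry. In the spirit of hierarchical matrices [1], we say that $B_T$ has *hierarchical rank* $r\ge1$ if the following holds. For any two axis-parallel squares $U,U'$ of equal side length and of distance at least this length, $1_UB_T1_{U'}$ is within $n^{-6}$ in norm of an operator of rank at most $r$.

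**Theorem 1.** *Let* (4) *hold with $n$ sufficiently large, and let $K^{-1}\le B\le\kappa K^{-1}$.*

1. *If $B_T$ is a product of $M\ge1$ sweeps, then*
$$\kappa\ge c_a\,\frac{\alpha^{-2/5}}{(M\log(1/\alpha))^2},$$
*where $c_a>0$ depends only on $a$.*
2. *If $B_T$ has hierarchical rank $r$, then $\kappa\ge c\,\alpha^{-1/5}/r$.*

*Proof.* 1. Let $v=\sqrt2\sin n\pi x_2$ and $B_{jk}=(B_Tg_jv,g_kv)$. The supports of $g_j$ and $g_k$ have distance at least $(|j-k|-3)/n$. The weighted bounds therefore give $|B_{jk}|\le n^{aM}e^{3-|j-k|}$. This is at most $n^{-5}$ if

$$|j-k|>R:=\lceil(aM+5)\log n\rceil+3.$$

We may assume $R\le(n-2)/(8\pi)$, since otherwise the claim follows from $\kappa\ge1$.

The real trigonometric polynomial

$$b(\xi)=\sum_{|j-k|\le R}B_{jk}e^{i(j-k)\xi}$$

differs by at most $n^{-3}$ from $(B_Tg,g)$, where $g=\sum_je^{ij\xi}g_jv$. Hence $b\ge-n^{-3}$, and $b(0)\ge c$ by (5). In particular $\max b=\|b\|_\infty$.

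By Bernstein's inequality, $b\ge c/2$ on an arc of length $1/R$. This arc contains a point $\xi\in\frac{2\pi}{n-2}\mathbb Z$ with $\frac1{4R}\le|\xi|\le\pi$. For this $\xi$ we have $s_{n-2}=0$ and $|s_j|\le4\pi R$. Now (3) and (6) give

$$c/2\le C\kappa R^2n^{-2}+n^{-3},$$

which proves the first claim.

2. We may assume $r\le n/80$. Choose a power of two $D$ with $10r/n\le D<20r/n$. Let $U=(0,D)\times(0,1)$ and $U'=(2D,3D)\times(0,1)$.

Partition the square of pairs $(x_2,x_2')$ into products of dyadic intervals of equal length. Subdivide a product until its two intervals have length $D$ or distance at least their length. This gives at most $9/D$ products. Each corresponding block of $1_UB_T1_{U'}$ lies in a pair of squares as in the definition of the rank. Thus $1_UB_T1_{U'}$ is within $n^{-5}$ of an operator of rank at most $9r/D<n$.

Choose $g_j$ supported in $(0,D)$ and $g_k$ supported in $(2D,3D)$. Since $\dim E_n=n$, there is a unit vector $v\in E_n$ with $|(B_Tg_kv,g_jv)|\le n^{-5}$. For $g^\pm=(g_j\pm g_k)v$, Lemma 1 and (3) yield

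$$cn^{-2}\le(B_Tg^+,g^+)\le(B_Tg^-,g^-)+4n^{-5}\le C\kappa Dn^{-2}+4n^{-5}.$$

Hence $\kappa\ge c/D$. □

*Remark 1.* The usual cost estimate for the preconditioned cg method is $M\sqrt\kappa$ sweeps per digit. It is $O(\alpha^{-1/4})$ for the preconditioner of [21]. Within the first class it cannot be reduced below the order $\alpha^{-1/5}/\log(1/\alpha)$ uniformly in the control domain.

A method tailored to (4) could avoid Theorem 1. We therefore turn to a result that applies to every algorithm.

## 3 Linear programs on a grid

### 3.1 The computational problems

A computation is in NC if it is performed by logspace-uniform Boolean circuits of polynomial size and polylogarithmic depth. This corresponds to polylogarithmic time on polynomially many processors. Matrix products, the solution of linear systems, and the evaluation of elementary functions to logarithmically many bits are in NC, see [12].

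**Problem LP.** The input is an integer $n\ge2$ in unary and a system $Az\le b$ without zero rows. It has at most $n$ rows, at most $n$ variables, and integer data of modulus at most $n$. One of the following is promised, and the task is to decide which.

- *Feasible:* some $z$ with $\|z\|_\infty\le1$ satisfies $Az\le b$.
- *Infeasible:* every real $z$ violates some row by at least $1/n$.

A *target of resolution $N$* is a function $y_T$ that is constant on the cells of the uniform $N\times N$ grid and has values in $[-1,1]\cap N^{-1}\mathbb Z$.

**Problem OC.** Fix $\omega\in\{0,1\}$. Given a target of resolution $N$, compute the optimal value of (1) for $\alpha=1/N$ with error at most $1/N$.

The state equation itself is no obstacle. Let $\mathcal Su=(y(T),y)\in L^2(\Omega)\times L^2(\Omega_T)$. Let $P_N$ denote the $L^2$-projections onto piecewise constants on uniform grids of width $1/N$.

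**Lemma 2.** *We have $\|\mathcal S-P_N\mathcal SP_N\|\le CN^{-1/2}$. For every fixed $k$, the matrix of $P_N\mathcal SP_N$ can be computed in NC with error $N^{-k}$.*

*Proof.* By parabolic regularity, $\mathcal S$ maps boundedly into $H_0^1(\Omega)\times H^1(\Omega_T)$. Its adjoint maps boundedly into

$$L^2(0,T;H_0^1)\cap H^1(0,T;H^{-1})\subset H^{1/2}(\Omega_T).$$

This gives the estimate. Truncating the sine expansion at frequency $L$ changes $\mathcal S$ by $O(1/L)$ in norm. After truncation at a suitable power of $N$, each matrix entry is a sum of polynomially many elementary integrals. □

The projection $P_N$ preserves the bounds on $u$ and does not increase $\|u\|$. Hence this discretization changes $J^*$ by $O(N^{-1/2})$, uniformly for $|y_T|\le1$. Moreover, $J$ can be evaluated in NC to inverse polynomial accuracy at piecewise constant admissible controls. Computing a nearly optimal control of this kind is therefore at least as hard as computing $J^*$.

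### 3.2 A normal form

Call $(k_1,k_2)\in\mathbb Z^2$ even or odd according to the parity of $k_1+k_2$. Let $\mathcal V$ be a set of even sites, the variables, and $\mathcal W$ a set of odd sites, the rows. For $j\in\mathcal W$ and $i\in\mathcal V$, set $G_{ji}=1$ if $|i-j|=1$ and $G_{ji}=0$ otherwise.

The next lemma uses the familiar replacement of crossings by planar gadgets, compare [10]. Equations are then moved into the objective, as in [20].

**Lemma 3.** *From an instance of LP one can compute in NC an integer $m\le n^C$, sets $\mathcal V,\mathcal W\subset[-m,m]^2$ with at most $m$ sites each, and vectors $\beta\in[-1,1]^{\mathcal W}$ and $d\in\{0,\dots,4\}^{\mathcal V}$ with the following properties.*

1. *In the feasible case there is $\zeta\in\mathbb R^{\mathcal V}$ with $\|\zeta\|_\infty\le\frac12$, $G\zeta\le\beta$ and $d^T\zeta=0$.*
2. *In the infeasible case there is $\lambda\in[0,2]^{\mathcal W}$ with $G^T\lambda=d$ and $\beta^T\lambda\le-1/m$.*

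*These properties persist if $m$ is increased.*

*Proof.* We first build a system in which each row is either an equation $(G\zeta)_j=0$ or an inequality $(G\zeta)_j\le\beta_j$.

Use the level $l=k_1+k_2$ and the position $h=k_1-k_2$. The neighbors of $(h,l)$ are $(h\pm1,l\pm1)$. Assign the *value* $(-1)^{l/2}\zeta_i$ to a variable on level $l$. An equation then says that the values of its lower neighbors and of its upper neighbors have the same sum. Thus an ascending path, which we call a wire, transmits one value. The following junctions act on an ordered list of wires.

| Operation | Site | Lower / upper neighbors | Effect |
|---|---|---|---|
| create | equation | 0 / 2 | new wires $(a,-a)$ with $a$ free |
| copy | variable | 1 / 2 | $a\to(a,a)$ |
| add | equation | 2 / 1 | $(a,b)\to a+b$ |
| split | equation | 1 / 2 | $a\to(a',b')$ with $a'+b'=a$ |
| cancel | variable | 2 / 0 | imposes $a=b$ and ends both wires |
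| test | inequality | 1 / 0 | imposes $a\le\beta_j$ and ends the wire |

For a test, the neighboring variable lies on a level divisible by 4. Two adjacent wires are exchanged by

$$(a,b)\to(a,a,b,b)\to(a,a+b,b)\to(a,a+b,a+b,b)\to(a,a',b',a'',b'',b)\to(b',a'').$$

The last step cancels the two outer pairs, which forces $(b',a'')=(b,a)$.

Create $(z_k,-z_k)$ for each variable of the instance. For each row $j$ in turn, make $|A_{jk}|$ copies of $\operatorname{sign}(A_{jk})z_k$ for all $k$. Move them to the right of the original wires, add them, and test the sum against $b_j$. Finally, end the remaining wires at variables. This takes $O(n^4)$ operations.

Before each operation, the $k$-th wire is placed at $h=8k$ on a level divisible by 4. Wires that are not involved zigzag, or move sideways in parallel to open or close a gap. The two branches of a junction run diagonally into or out of it, and a delay of one level selects the type of its site. Each operation then takes a fixed number of levels. Occupied sites on one level are at least 4 apart in $h$, except for the two branches next to a junction. Hence only the intended adjacencies occur. All positions are obtained by counting operations, which is in NC.

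In the feasible case the system has a solution with values bounded by $n^2$. Conversely, suppose that all rows hold up to an error $\eta$. Each copy, exchange or transport stage changes a transmitted value by $O(\eta)$, and each tested sum has at most $n^2$ terms. Hence $Az\le b+Cn^6\eta$. Divide all right-hand sides by $2n^2$. For a suitable $m\le n^C$, the feasible case now has a solution with $\|\zeta\|_\infty\le1/2$. In the infeasible case every $\zeta$ violates some row by at least $1/m$.

In the latter case, linear programming duality gives a vector $\lambda'$ that is nonnegative on the inequality rows and satisfies

$$\|\lambda'\|_1\le1,\qquad G^T\lambda'=0,\qquad\beta^T\lambda'\le-1/m.$$

Here $\beta_j=0$ on the equations. Let $\chi$ be the indicator vector of the equations and set $d=G^T\chi$. Then the first property holds, and the second holds with $\lambda=\lambda'+\chi$. □

## 4 Encoding a linear program in the target

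Let the data of Lemma 3 be given. We assume that $m$ exceeds a sufficiently large absolute constant. Set

$$\varepsilon=m^{-10},\qquad R=2\sqrt{\log(1/\varepsilon)},\qquad X_i=Ri\ \ (i\in\mathcal V),\qquad Y_j=Rj\ \ (j\in\mathcal W).$$

Then $e^{-R^2/4}=\varepsilon$. Distinct points $X_i$ have distance at least $\sqrt2R$. The distance of $X_i$ and $Y_j$ is $R$ if $G_{ji}=1$ and at least $\sqrt5R$ otherwise. A quantity is called *negligible* if it is $O(\varepsilon^k)$ for every fixed $k$.

### 4.1 An adjoint state with flat zeros

We work with a reversed time $s>0$ and $x\in\mathbb R^2$. Let

$$\gamma(s,x)=s^{-1}e^{-|x|^2/(4s)},\qquad\sigma=1-\frac1s,\qquad\xi=\frac xs,\qquad r=(|\sigma|+|\xi|^2)^{1/2}.$$

Thus $\gamma/(4\pi)$ is the heat kernel, and $r$ vanishes only at $(s,x)=(1,0)$. The Appell transformation [22] rests on the identity

$$(\partial_s-\Delta_x)\big(\gamma\,V(\sigma,\xi)\big)=\gamma s^{-2}(\partial_\sigma-\Delta_\xi)V. \tag{7}$$

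For a polynomial $P$ on $\mathbb R^2$, the function $\mathcal AP=\gamma\cdot(e^{\sigma\Delta}P)(\xi)$ therefore solves the heat equation. We use

$$v=e^{\sigma\Delta}|\xi|^6=|\xi|^6+36\sigma|\xi|^4+288\sigma^2|\xi|^2+384\sigma^3.$$

For $\sigma=-1$ and $|\xi|^2=4t$ this equals $64(t^3-9t^2+18t-6)$, which has three simple positive zeros. Moreover, $v\ge cr^6$ if $\sigma\ge0$ or $|\xi|^2\ge72|\sigma|$. By homogeneity,

$$|v|+r|\nabla_\xi v|\ge cr^6\quad\text{everywhere}. \tag{8}$$

Let $\mathcal G=\{0<s<2,\ |x|^2<72s\}$. Outside $\mathcal G$ we have $v\ge cr^6$ and $r^2\ge1/2$. On $\mathcal G$ we have $\gamma\ge c$ and $|x|<12$. The translates of $\gamma,r,\mathcal G$ by $X_i$ are denoted by $\gamma_i,r_i,\mathcal G_i$. The sets $\mathcal G_i$ are disjoint.

**Lemma 4.** *There are polynomials $P_i$ of degree at most 5 with coefficients $O(\varepsilon)$ such that*

$$p_0(s,x)=\sum_{i\in\mathcal V}\mathcal A(|\cdot|^6+P_i)(s,x-X_i),\qquad V_i=p_0/\gamma_i,$$

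*have the following properties. Outside $\bigcup_i\mathcal G_i$ we have $p_0\ge c\sum_i\gamma_i$. On $\mathcal G_i$ we have $|V_i|\le Cr_i^6$. For all $\eta,\varrho>0$,*

$$\int_{\mathcal G_i\cap\{r_i\ge\varrho,\ |V_i|\le\eta\}}\gamma_i\,ds\,dx\le C\eta\varrho^{-2}. \tag{9}$$

*Proof.* Use the coordinates $(\sigma,\xi)$ centered at $X_i$. At $\sigma=0$, the function $V_i$ is $|\xi|^6+P_i(\xi)$ plus the contributions of the points $X_k$, $k\ne i$. Since $|X_i-X_k|^2\ge2R^2$, their Taylor coefficients of order at most 5 at $\xi=0$ sum to $O(\varepsilon)(1+\max_k|P_k|)$. Here $|P_k|$ is the largest modulus of a coefficient.

We require that the Taylor polynomial of degree 5 of each $V_i(0,\cdot)$ vanish. This is a linear system $P=LP+P^0$ with $\|L\|_\infty=O(\varepsilon)$ and $\|P^0\|_\infty=O(\varepsilon)$, and we take its solution. Outside $\mathcal G$ we then have $|e^{\sigma\Delta}P_i|\le C\varepsilon r^6$. This gives the first property.

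On $\mathcal G_i$ write $V_i=v+w$. The contributions of the other points, and their derivatives in $(\sigma,\xi)$ up to order six, are bounded by

$$\sum_{k\ne i}C\Big(\frac{|X_i-X_k|}s\Big)^Ce^{-(|X_i-X_k|-12)^2/(4s)}\le C\varepsilon^{1/2}.$$

By (7), $w$ solves the heat equation. Hence $\partial_\sigma^k\partial_\xi^\nu w(0,0)=0$ whenever $2k+|\nu|\le5$. For $r\le1/2$ we apply Taylor's formula, and for $r\ge1/2$ the preceding bound together with $\deg P_i\le5$. This yields

$$|\nabla_\xi^kw|\le C\varepsilon^{1/2}r^{6-k}\quad\text{on }\mathcal G_i,\qquad k=0,1,2.$$

Consequently $|\nabla_\xi^kV_i|\le Cr^{6-k}$ for $k\le2$, and $V_i$ satisfies (8) on $\mathcal G_i$ with a smaller constant.

Consider a shell $\rho\le r\le2\rho$ and fix $\sigma$. The corresponding slice of $\mathcal G_i$ is a disc. Rescale $\xi$ by $\rho$ and $V_i$ by $\rho^6$. We claim that the rescaled sublevel set has area at most $C\eta\rho^{-6}$.

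This is trivial unless $\eta\rho^{-6}$ is small. In that case the gradient is bounded below on the sublevel set, and the Hessian is bounded. Cover the sublevel set by a bounded number of small squares. On the intersection of each square with the disc, one partial derivative stays away from zero. Integration in that direction proves the claim.

The sublevel set in the shell thus has $(\sigma,\xi)$-measure at most $C\rho^4\eta\rho^{-6}$. Since $\gamma\,ds\,dx\le s^3\,d\sigma\,d\xi\le8\,d\sigma\,d\xi$, summation over $\rho=2^k\varrho$ gives (9). □

### 4.2 Construction of the target

We use the parameters

$$\theta=\varepsilon^{20},\qquad\mu=8\varepsilon^{24},\qquad\Lambda=\varepsilon^{-35},\qquad\tau=\mu\varepsilon^7,\qquad\ell=\varepsilon^{60}.$$

Center $\Omega$ at the origin and dilate it by $1/\ell$ to a square $\Omega_\ell$. Set $s=\theta+(T-t)/\ell^2$ and divide the state by $\ell^2$. The bounds on $u$ do not change. The rescaled end state is

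$$Su=\int_\theta^{\theta+\ell^{-2}}e^{(s-\theta)\Delta_D}u(s)\,ds,$$

where $\Delta_D$ is the Dirichlet Laplacian on $\Omega_\ell$. If $\tilde y_T$ is the rescaled target, then $\|y(T)-y_T\|^2=\ell^6\|Su-\tilde y_T\|^2$.

Define

$$Z_i=\{|s-1|\le\varepsilon^{12},\ |x-X_i|_\infty\le\varepsilon^6\},\qquad D_j=\{|x-Y_j|_\infty\le\varepsilon^2\},\qquad\Sigma=[-m^2,m^2]^2.$$

The box $Z_i$ will carry variable $i$, and the square $D_j$ will test row $j$. We have $|Z_i|=\mu$ and $r_i\le2\varepsilon^6$ on $Z_i$. If $r_i(s,x)\le\varepsilon^2$ and $x'\in D_j$, the distances listed above give

$$\gamma(s-\theta,x-x')=\varepsilon\big(G_{ji}+O(\varepsilon)\big),\qquad\sum_kd_k\gamma_k(s,x)=d_i+O(\varepsilon). \tag{10}$$

The price $p$ and the reference control $u_0$ are

$$p=\Lambda p_0-\sum_id_i\gamma_i,\qquad u_0=\begin{cases}1/2&\text{on }\bigcup_iZ_i,\\ 1_{\{p_0<0\}}&\text{elsewhere.}\end{cases}$$

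By Lemma 4 and (10),

$$p\ge0\ \text{ and }\ u_0=0\ \text{ outside }\bigcup_i\mathcal G_i,\qquad p=-d_i+O(\varepsilon)\ \text{ on }Z_i. \tag{11}$$

Let $F=\frac\varepsilon{4\pi}(\beta_j+m^{-3})$ on $D_j$, let $F=m$ on the rest of $\Sigma$, and let $F=0$ outside $\Sigma$. We set

$$f=Su_0+\mu F,\qquad\tilde y_T=f-\tau p(\theta). \tag{12}$$

Expanding the square gives $\frac12\|Su-\tilde y_T\|^2=\Phi(u)+\Phi_0$, where

$$\Phi(u)=\frac12\|Su-f\|^2+\tau\big(S^*p(\theta),u-u_0\big),\qquad\Phi_0=\frac{\tau^2}2\|p(\theta)\|^2-\tau\mu\,(p(\theta),F).$$

All sources and Gaussian centers in the construction lie in $\Sigma$, at distance at least $1/(4\ell)$ from $\partial\Omega_\ell$. By the maximum principle, their Dirichlet and whole-space evolutions differ negligibly for $s\le2$. In particular, $S^*p(\theta)-p$ is negligible there. The space-time cylinder has volume $\varepsilon^{-240}$, so negligible errors remain negligible after integration.

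**Lemma 5.** *In the feasible case there is a control $0\le u\le1$, supported in $\{s\le2\}\times\Sigma$, with $\Phi(u)\le Cm\varepsilon\,\tau\mu$.*

*Proof.* Take $\zeta$ from Lemma 3. Let $u_1=\sum_i\zeta_i1_{Z_i}$, and let $y_1$ be its whole-space end state. Then $|y_1|\le m\mu$ and $\|\nabla y_1\|_{L^1}\le Cm\mu$. On $D_j$, (10) gives

$$y_1=\frac{\mu\varepsilon}{4\pi}\big((G\zeta)_j+O(m\varepsilon)\big)\le\mu F.$$

Hence $y_1\le\mu F$ on all of $\Sigma$. We supply the missing heat in a thin final layer. Let

$$\Sigma'=\Sigma\setminus\bigcup_i\{|x-X_i|<\varepsilon^5\},\qquad h=(\mu F-y_1)1_{\Sigma'},\qquad u_2=\theta^{-1}h\,1_{\{\theta<s<2\theta\}}.$$

Then $0\le u_2\le2m\mu/\theta\le1$. Since $144\theta<\varepsilon^{10}$, the support of $u_2$ misses all $\mathcal G_i$. Therefore $u=u_0+u_1+u_2$ is admissible.

On the support of $u_2$ the price is negligible, because each of its terms contains a Gaussian factor bounded by $e^{-\varepsilon^{-10}/8}$. By (11) and $d^T\zeta=0$,

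$$(p,u-u_0)=O(m\varepsilon\mu).$$

Up to a negligible error,

$$Su-f=\frac1\theta\int_0^\theta(e^{s\Delta}h-h)\,ds+\big(h-(\mu F-y_1)\big).$$

The function $h$ is bounded by $2m\mu$ and has total variation at most $Cm^3\mu$. Thus, for $s\le\theta$,

$$\|e^{s\Delta}h-h\|^2\le2\|h\|_\infty\|e^{s\Delta}h-h\|_{L^1}\le Cm^4\mu^2\sqrt\theta=Cm^4\mu^2\varepsilon^{10}.$$

The second term vanishes on $\Sigma'$, is negligible outside $\Sigma$, and is bounded by $2m\mu$ on the removed discs. Its squared norm is at most $Cm^3\mu^2\varepsilon^{10}$. Altogether,

$$\Phi(u)\le C(m^4\varepsilon^3+m\varepsilon)\tau\mu\le Cm\varepsilon\,\tau\mu.\qquad\square$$

**Lemma 6.** *In the infeasible case, every control $0\le u\le1$ satisfies $\Phi(u)\ge\frac{3\tau\mu}{4m}$.*

*Proof.* Take $\lambda$ from Lemma 3 and define

$$\varphi=\frac{4\pi}\varepsilon\sum_j\lambda_j\frac{1_{D_j}}{|D_j|},\qquad q(s)=e^{(s-\theta)\Delta}\varphi\ge0.$$

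Then

$$\|\varphi\|^2\le Cm\varepsilon^{-6},\qquad(\varphi,F)=\sum_j\lambda_j(\beta_j+m^{-3})\le-\frac1m+\frac2{m^2}.$$

We use $\frac12\|Su-f\|^2\ge\tau(\varphi,Su-f)-\frac{\tau^2}2\|\varphi\|^2$ and obtain

$$\Phi(u)\ge\tau\big(S^*(p(\theta)+\varphi),u-u_0\big)+\tau\mu\Big(\frac1m-\frac2{m^2}-Cm\varepsilon\Big). \tag{13}$$

It remains to show that the scalar product in (13) is at least $-Cm^3\varepsilon\mu$.

For $s\le2$ we may replace $S^*(p(\theta)+\varphi)$ by $p+q$. At $s=2$ this function is nonnegative. By the maximum principle and $u-u_0=u\ge0$, the negative contribution of $s>2$ is negligible. By (11), $(p+q)(u-u_0)\ge0$ outside the sets $\mathcal G_i$.

On $\mathcal G_i$ write

$$p+q=\Lambda\gamma_iV_i+E,\qquad E=q-\sum_kd_k\gamma_k.$$

The squares $D_j$ and the points $X_k$, $k\ne i$, are at spatial distance at least 2 from $\mathcal G_i$, and $\gamma\le1$ at such distances. Together with $\gamma_i\ge c$, (10) and $G^T\lambda=d$, this gives

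$$|E|\le Cm\varepsilon^{-1}\gamma_i\ \text{ on }\mathcal G_i,\qquad|E|\le Cm\varepsilon\ \text{ on }\{r_i\le\varepsilon^2\}.$$

On $\mathcal G_i\setminus Z_i$, the definition of $u_0$ implies $V_i(u-u_0)=|V_i||u-u_0|$. Hence

$$(p+q)(u-u_0)\ge-\big(|E|-\Lambda\gamma_i|V_i|\big)_+\quad\text{on }\mathcal G_i\setminus Z_i. \tag{14}$$

We split $\mathcal G_i$ into three parts.

- The set $\{r_i\le2\varepsilon^6\}$ contains $Z_i$ and has measure at most $C\mu$. On it, $|p+q|\le C\Lambda\varepsilon^{36}+Cm\varepsilon\le Cm\varepsilon$. It contributes at least $-Cm\varepsilon\mu$.
- On $\{2\varepsilon^6<r_i\le\varepsilon^2\}$, the right-hand side of (14) is at least $-Cm\varepsilon$ and vanishes unless $|V_i|\le Cm\varepsilon^{36}$. By (9), this happens on a set of measure at most $Cm\varepsilon^{24}$. The contribution is at least $-Cm^2\varepsilon\mu$.
- On the rest of $\mathcal G_i$, the right-hand side of (14) is at least $-Cm\varepsilon^{-1}\gamma_i$ and vanishes unless $|V_i|\le Cm\varepsilon^{34}$. By (9) with $\varrho=\varepsilon^2$, the contribution is at least $-Cm^2\varepsilon^{29}\ge-Cm^2\varepsilon\mu$.

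Summation over the at most $m$ variables gives the required bound. □

### 4.3 The main theorem

**Theorem 2.** *From an instance of LP one can compute in NC an integer $N\le n^C$, a target $y_T$ of resolution $N$ and a rational number $J_0$ with the following property. For all $\omega\in[0,1]$ and $\alpha\in[0,1/N]$, the optimal value of* (1) *satisfies*

$$J^*\le J_0-\frac2N\ \text{ in the feasible case},\qquad J^*\ge J_0+\frac2N\ \text{ in the infeasible case}.$$

*Proof.* First consider the exact target (12), transformed back to $\Omega$. We have $|Su_0|\le2$. Since $\gamma r^6\le Cs^{-4}$ for $s\le1$, we also have $|p(\theta)|\le Cm\varepsilon^{-115}$. As $\ell^2=\varepsilon^{120}$, it follows that $|y_T|\le1$.

Set $\delta=\ell^6\tau\mu/m=64\varepsilon^{415}/m$ and let $N\ge\varepsilon^{-417}$. In the infeasible case, Lemma 6 gives

$$J^*\ge\ell^6\Phi_0+\tfrac34\delta,$$

because the other two terms of $J$ are nonnegative. In the feasible case we use the control of Lemma 5. By its support, its state satisfies $\|y\|^2_{L^2(\Omega_T)}\le Cm^4\ell^8$. Moreover, $\alpha\|u\|^2\le1/N$. Both quantities are $o(\delta)$ as $m\to\infty$. Therefore

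$$J^*\le\ell^6\Phi_0+\tfrac14\delta.$$

Now replace $y_T$ by a target of resolution $N$ at $L^2$-distance at most $\varepsilon^{417}$. States and targets are bounded by 1, so $J$ changes by at most $2\varepsilon^{417}$. Let $J_0$ approximate $\ell^6\Phi_0+\delta/2$ within $\varepsilon^{417}$. Since $\varepsilon^{417}=o(\delta)$, the asserted inequalities follow.

It remains to compute these approximations. The coefficients of the $P_i$ solve the well-conditioned linear system of Lemma 4. For $s\ge\theta$, the functions $p_0$ and $p$ and their first derivatives are bounded by a fixed power of $m$. By (9) with $\varrho=\eta^{1/6}$, the set $\mathcal G_i\cap\{|p_0|\le\eta\}$ has measure $O(\eta^{2/3})$. The sets $\mathcal G_i,Z_i,D_j,\Sigma$ are explicit and have piecewise smooth boundaries.

Hence $u_0$, $F$ and $p(\theta)$ can be approximated in $L^2$ to any fixed power of $1/m$ by sampling on a grid of polynomial size with $O(\log m)$ bits of precision. Lemma 2 gives $Su_0$ to the same accuracy, and $\Phi_0$ is obtained by summation. All these steps are in NC, and a sufficiently large fixed power of $m$ serves as $N$. □

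The converse is simpler.

**Theorem 3.** *Problem OC can be solved in NC with one parallel round of queries to polynomially many instances of LP of polynomial size. The answers to queries that violate the promise may be arbitrary.*

*Proof.* By Lemma 2, $J^*$ is within $1/(16N)$ of the minimum of $\sum_kl_k(u)^2$ over a cube $[0,1]^{N'}$. The number $N'$, the number of affine functions $l_k$, and their coefficients are polynomially bounded, and $|l_k|\le2$ on the cube. For each $\nu\in[0,4]\cap(4N)^{-1}\mathbb Z$ consider the system

$$0\le u\le1,\qquad t_k\ge2\rho\,l_k(u)-\rho^2\ \text{ for all }k\text{ and }\rho,\qquad\sum_kt_k\le\nu.$$

Here $\rho$ runs through a grid in $[-2,2]$ of sufficiently small inverse polynomial width.

If $\nu\ge J^*+1/(4N)$, the system has a solution with $0\le t_k\le4$. If $\nu\le J^*-1/(4N)$, every point violates some row by an inverse polynomial amount. Otherwise, clipping $u$ to the cube would give a value below the minimum. Both properties survive sufficiently fine rounding of the coefficients, with a slight relaxation of the right-hand sides. Scaling gives instances of LP. The smallest accepted $\nu$ is within $1/N$ of $J^*$. □

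### 4.4 Consequences for parallel solvers

By Theorems 2 and 3, OC is in NC if and only if LP is. The same equivalence holds for parallel time $N^{o(1)}$ and $n^{o(1)}$ on polynomially many processors.

The classical P-completeness proof for linear programming does not provide an inverse polynomial gap. We use the following result instead. In it, the verifier reads the messages of the prover once, and the prover sees all coin tosses.

**Theorem 4.** (Fortnow and Lund [8]) *Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and in space $O(\log^2k)$ on inputs of length $k$. The maximal acceptance probability is at least $2/3$ for words in the language and at most $1/3$ for other words.*

**Corollary 1.** *If OC is in NC for $\omega=0$ or for $\omega=1$, then every language in P can be decided in polylogarithmic space, and EXP = PSPACE.*

*Proof.* We use the standard linear program for a game against chance, see [4]. Add a clock to the verifier of Theorem 4. Its configurations form an acyclic graph with $M=2^{O(\log^2k)}$ nodes and at most two successors $w',w''$ of each node $w$. Impose the following inequalities:

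- $z_w\ge1$ at accepting nodes and $z_w\ge0$ at rejecting nodes;
- $2z_w\ge z_{w'}+z_{w''}$ at coin tosses;
- $z_w\ge z_{w'}$ for every successor $w'$ at all other nodes;
- $3z_{w_0}\le1$ at the initial node $w_0$.

If the input is not in the language, the maximal acceptance probabilities solve this system. Suppose that it is in the language and that $z$ violates no row by more than $\eta$. Backward induction gives $z_{w_0}\ge2/3-M\eta$, and hence $\eta\ge1/(3M+1)$. We have thus obtained an instance of LP with $n=4M$, whose entries are computable in polylogarithmic space.

By Theorem 2 and the assumption, this instance is decided by uniform circuits of depth polylogarithmic in $k$. Such circuits can be evaluated in polylogarithmic space [2]. Padding the input to exponential length gives EXP $\subset$ PSPACE. □

*Remark 2.* Consider an iterative method whose initialization and steps are in NC and whose iterates have polynomially many bits. Its steps may contain arbitrary exact linear solves. This includes semismooth Newton and interior point steps, with continuation in $\alpha$ or in the mesh. Unless EXP = PSPACE, no such method reaches accuracy $1/N$ for all targets of resolution $N$ and $\alpha=1/N$ in polylogarithmically many steps. Even a perfect preconditioner does not change this.

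*Remark 3.* Goldwasser, Kalai and Rothblum [11] state a version of Theorem 4 with logarithmic space. For a verifier with that space bound in the above model, the linear program has polynomial size, and Theorem 2 makes OC P-hard. None of our results relies on this.

## 5 Conclusions

We have shown that end-time control of the heat equation on a square with bounds $0\le u\le1$ contains general linear programming when the regularization parameter and the accuracy are inversely polynomial. The state equation and each Newton step can be solved in polylogarithmic parallel time, but the optimization problem cannot unless EXP = PSPACE. For the linear systems, a power of $1/\alpha$ in the condition number is unavoidable in two large classes of preconditioners if the bound is to be uniform in the control domain.

These are worst-case results, and the exponents in the reduction are large. They are consistent with the good behavior observed for smooth data in [21]. They do not cover fixed $\alpha$, one space dimension, or objectives without an end-time term. The best possible exponent of the condition number for preconditioners made of a bounded number of sweeps remains open between $2/5$ and $1/2$.
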